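# Stochastic Mirror Descent: Minimax Optimality Ends at Unit Noise Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic mirror descent (SMD) is minimax optimal in the $H^\infty$ sense: it passes noise energy to the prediction errors with gain $1$, the smallest gain possible. This guarantee is expressed through the algorithm's own potential, and we determine how far it extends when the yardstick is fixed in advance. Given a symmetric convex set of parameters and a set of inputs in $\mathbb R^m$, we allow a noise gain $\gamma\ge1$ and compare the best SMD with the best online estimator. At $\gamma=1$ they have exactly the same cost. For every fixed $\gamma>1$, the largest possible ratio of their costs is $\Theta(\log^2m)$. The proof rests on a converse to the usual analysis: whatever its potential, step size and initialization, SMD pays a quarter of the optimal unit-gain cost even when the total noise is arbitrarily small. We then construct a problem on which another estimator saves a factor of order $\log^2m$, and show that no larger saving is possible.

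## 1 Introduction

Mirror descent is attractive because its potential can be fitted to the problem. For linear prediction with the square loss, this view is supported by a sequence of minimax results. Hassibi et al. (1996) proved that stochastic gradient descent is $H^\infty$ optimal, and Kivinen et al. (2006) treated the $p$-norm algorithms. Azizan and Hassibi (2019) covered general potentials, losses and models. In the linear case, their result bounds the energy of the prediction errors by the noise energy plus a multiple of the Bregman divergence between the true parameter and the initial point.

The coefficient of the noise energy in this bound is $1$, and it cannot be lowered. In the interpolating regime, however, there is almost no noise, and the other term is the one that matters. One would gladly accept a larger noise gain in return for a smaller initial cost. Is the best such trade-off still attained by some mirror descent?

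Results on online linear optimization suggest that it is. Building on Pisier (1975), Srebro et al. (2011) showed that a suitable potential always gives nearly minimax regret. Gatmiry et al. (2024) removed the remaining logarithm. The known lower bounds closest to our question concern particular potentials (Kivinen and Warmuth, 1997) or quadratic ones (Cheng et al., 2019). Meanwhile, the optimal noiseless cost has been studied without reference to mirror descent (Cesa-Bianchi et al., 1996; Attias et al., 2023; Doron-Arad et al., 2026). To our knowledge, no separation from all potentials was known for this question.

### 1.1 Our Contribution

We show that the answer is no, and we find the exact order of the loss. The cost of the best SMD is essentially independent of the permitted gain $\gamma$. The cost of the best estimator agrees with it at $\gamma=1$. At any fixed $\gamma>1$ it can be smaller by a factor of order $\log^2m$, and by no more.

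The lower bound on SMD concerns its actual prediction errors. It needs no step-size restriction and no second derivatives of the potential. The extremal example places a Hölder function along each path of a binary tree, in such a way that an adversary cannot exploit its scales one after another.

Section 3 describes a simple problem on which a nearest-neighbor rule gains one logarithm. Section 4 states the general results, and Section 5 gives the extremal construction. The longer proofs are in the appendix.

## 2 Preliminaries

A *problem* in $\mathbb R^m$ is a pair $(W,X)$. The parameter set $W$ is compact, convex and symmetric, with nonempty interior. The input set $X$ is bounded, contains $0$, and spans $\mathbb R^m$. The data are
$$y_i=x_i^Tw+v_i,\qquad w\in W,\quad x_i\in X,$$
with arbitrary noise $v_i$. An *estimator* is a deterministic rule that chooses $w_i\in\mathbb R^m$ from the first $i$ data points. Its innovations and prediction errors are
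$$e_i=y_i-x_i^Tw_{i-1},\qquad e_{p,i}=x_i^T(w-w_{i-1}).$$

The *cost* of an estimator $A$ at gain $\gamma\in[1,\infty)$ is
$$C_\gamma(A)=\sup_{T,\,w,\,\{x_i\},\,\{v_i\}}\ \Big(\sum_{i=1}^Te_{p,i}^2-\gamma\sum_{i=1}^Tv_i^2\Big).$$
Its cost under vanishing noise is
$$C_\infty(A)=\lim_{\epsilon\downarrow0}\ \sup\Big\{\sum_ie_{p,i}^2:\ \sum_iv_i^2\le\epsilon\Big\}.$$
Clearly $C_\infty(A)\le C_\gamma(A)\le C_1(A)$.

A *potential* is a differentiable, strictly convex function $\psi$ on an open convex set $\Omega$, such that $\nabla\psi:\Omega\to\mathbb R^m$ is a bijection. The last condition says that the update below is defined for all data. Given $\eta>0$ and $w_0\in\Omega$, SMD is
$$\nabla\psi(w_i)=\nabla\psi(w_{i-1})+\eta e_ix_i.$$
Write $D_\psi$ for the Bregman divergence. If $\psi(u)-\frac\eta2(x^Tu)^2$ is convex for every $x\in X$, Theorem 6 of Azizan and Hassibi (2019) gives $C_1\le\frac2\eta\sup_{w\in W}D_\psi(w,w_0)$.

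Let $C^*_\gamma$ be the infimum of the cost over all estimators. Let $C^{\rm SMD}_\gamma$ be the infimum over all choices of $(\psi,\eta,w_0)$. These choices may depend on $W$, $X$ and $\gamma$.

One geometric quantity will be used throughout. A *tree* consists of independent uniform signs $\varepsilon_1,\dots,\varepsilon_T$, together with $s_i\in\mathbb R$ and $x_i\in X$ that are functions of $\varepsilon_1,\dots,\varepsilon_{i-1}$. Put
$$M=\sum_i\varepsilon_is_ix_i,\qquad V=\mathbb E\sum_is_i^2,\qquad H(\theta)=\max_{w\in W}\theta^Tw,$$
and define
$$\tau=\sup_{\rm trees}\big(2\,\mathbb EH(M)-V\big)=\sup_{{\rm trees},\,V>0}\frac{(\mathbb EH(M))^2}{V}.\tag{1}$$
The two expressions agree by rescaling the $s_i$. Thus $\tau$ is a squared martingale type 2 constant. It is finite because $\mathbb E\|M\|_2^2\le V\sup_{x\in X}\|x\|_2^2$.

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

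## 3 Warm-up: Learning a Hölder Sequence

Let $n=2^L$. A *block* of level $k\in\{1,\dots,L\}$ is an interval $I=(a,a+2^k]\subset(0,n]$ with $a$ a multiple of $2^k$. Its tent function is
$$\Lambda_I(t)=2^{-k/2}\max\{0,\min(t-a,\ a+2^k-t)\}.$$
For $\omega\in\{\pm1\}^n$, let $b_I(\omega)=\operatorname{sign}\sum_{t\in I}\omega_t\in\{-1,0,1\}$, and set
$$z_t(\omega)=\sum_Ib_I(\omega)\Lambda_I(t),\qquad t=0,\dots,n.$$
This is the classical tent expansion of a Hölder function (Ciesielski, 1960).

**Lemma 1.** *We have $z_0=0$ and $|z_t(\omega)-z_{t'}(\omega)|\lesssim\sqrt{|t-t'|}$. For uniformly random $\omega$,*
$$\mathbb E\sum_{t=1}^n\omega_tz_{t-1}(\omega)\ge nL/7.$$

*Proof.* The level-$k$ part of $z$ is $2^{-k/2}$-Lipschitz and bounded by $2^{k/2}/2$. Summing $\min(2^{-k/2}|t-t'|,2^{k/2})$ over $k$ gives the Hölder bound.

Now fix a block of length $N$, and let $S$ be the sum of its signs. Since $\mathbb ES^4\le3N^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{N/3}$. For $t\in I$, symmetry gives $\mathbb E\,\omega_tb_I=\mathbb E|S|/N$. Also $\Lambda_I(t-1)$ vanishes for $t\notin I$, and $\sum_{t\in I}\Lambda_I(t-1)=N^{3/2}/4$. The block therefore contributes at least $N/(4\sqrt3)\ge N/7$. Sum over all blocks. ∎

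Consider the problem in $\mathbb R^n$ whose inputs are $0$ and the coordinate vectors, with
$$W=\{w:\ |w(a)-w(b)|\le\sqrt{|a-b|}\ \text{ for }0\le a,b\le n\},\qquad w(0):=0.$$
The *nearest-neighbor rule* predicts the latest label at the nearest coordinate observed so far. Coordinate $0$ counts as observed, with label $0$, and zero inputs are ignored.

**Proposition 2.** *For this problem, $\tau\gtrsim n\log^2n$, while the nearest-neighbor rule has $C_\infty\le n(1+\log n)$.*

*Proof.* In (1), take $s_t=1$ and query coordinate $t-1$ at time $t$. A fixed multiple of $z(\varepsilon)$ lies in $W$, so Lemma 1 gives the first claim.

Without noise, the squared error of the rule is at most the distance to the nearest earlier coordinate. This distance is at least $D$ in at most $n/D$ rounds. Summing over $1\le D\le n$ gives $n(1+\log n)$. Each label is reused at most $n+1$ times, so vanishing noise does not change the bound. ∎

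Theorem 5 below shows that every SMD has $C_\infty\ge\tau/4$. Hence this elementary rule already beats all potentials by a factor of order $\log n$.

## 4 Main Result: The Price of Mirror Descent

Let $\Gamma(m,\gamma)$ be the supremum of $C^{\rm SMD}_\gamma/C^*_\gamma$ over all problems of dimension at most $m$.

**Theorem 3.** *For every $m\ge2$, we have $\Gamma(m,1)=1$. For $1<\gamma<\infty$,*
$$\boxed{\ \min(\gamma-1,1)\,\log^2m\ \lesssim\ \Gamma(m,\gamma)\ \lesssim\ \log(2\gamma)\,\log^2m.\ }$$
*The lower bound also holds for $\gamma=\infty$.*

The theorem follows from four statements. The first identifies the cost at unit gain.

**Proposition 4.** *For every problem, $C_1^*=C_1^{\rm SMD}=\tau$. The value of the first supremum in (1) is unchanged if we require $|s_i|\le s_0$, for any fixed $s_0>0$.*

This is the $H^\infty$ form of the known universality of mirror descent. Its proof, in Appendix A, uses the extremal-function method of Pisier (1975) and Foster et al. (2018). The next result says that SMD cannot profit from a larger gain.

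**Theorem 5.** *For every problem, potential, step size and initialization, SMD has $C_\infty\ge\tau/4$. Consequently,*
$$\tau/4\le C_\gamma^{\rm SMD}\le\tau\qquad\text{for all }\gamma\in[1,\infty].$$

The proof is in Appendix B. A small cost forces the potential to have a small range on $W$. A finite cost forces every point inside $W$ to be stable, and hence forces the potential to be strongly convex. These two conditions cannot both hold below the level $\tau/4$.

**Remark.** Theorem 5 also covers any bounded sequence of step sizes fixed in advance. By inserting zero inputs, nature can present all real data at times when $\eta_i$ is arbitrarily close to a limit point $\eta$. If $\eta>0$, continuity reduces the claim to the constant-step case. If $\eta=0$, the iterates stay near $w_0$ for arbitrarily many rounds, and the cost is infinite.

General estimators can profit from a larger gain, but only by a limited amount.

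**Theorem 6.** *For every problem in $\mathbb R^m$ and every $\gamma\in[1,\infty)$,*
$$\tau\lesssim\log(2\gamma)\log^2(2m)\,C_\gamma^*.$$

The proof, in Appendix C, is a chaining argument in the spirit of the fractional covers of Block et al. (2021). Here the covers are generated by the estimator itself. Finally, the limit is attained.

**Theorem 7.** *For every $L\ge14$ and $n=2^L$, there is a problem of dimension $m\lesssim n^3$ such that*
$$\tau\gtrsim nL^2,\qquad C_\gamma^*\lesssim\frac n{\min(\gamma-1,1)}\quad\text{for all }\gamma>1.$$

Proposition 4 and Theorem 6 give the equality and the upper bound in Theorem 3. Theorems 5 and 7 give the lower bound for large $m$, with $L$ of order $\log m$. For bounded $m$, the trivial bound $\Gamma\ge1$ suffices.

## 5 An Extremal Problem

In the warm-up problem, nature can query the sequence from coarse to fine and collect an error of order $n$ at each of the $L$ levels. To prevent this, we arrange that a query at time $t$ is informative only if it correctly specifies the whole history up to $t$. That history then determines the finer blocks that have already ended.

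### 5.1 Construction

Consider the complete binary tree of depth $n$. Its nodes are sign strings of length at most $n$, and we identify each leaf $\omega$ with its path from the root. Let $|h\wedge\omega|$ be the length of the common prefix of a node $h$ and a leaf $\omega$. Define
$$f(h,\omega)=z_{|h\wedge\omega|}(\omega).$$

This is an inner product of two vectors indexed by edges. The first is the indicator of the path to $h$. The second has the entry $z_t(\omega)-z_{t-1}(\omega)$ on the $t$-th edge of $\omega$, and zero elsewhere. By Lemma 1, both have Euclidean norm $\lesssim\sqrt n$.

We now reduce the dimension. By the lemma of Johnson and Lindenstrauss (1984), any $N$ vectors admit a linear map into dimension $O(\beta^{-2}\log N)$ that changes each inner product $a^Tb$ by at most $\beta\|a\|\|b\|$. Take $N\le2^{n+2}$ and let $\beta$ be a small multiple of $1/n$. We obtain vectors $x_h,w_\omega\in\mathbb R^m$, with $m\lesssim n^3$ and $x_{\rm root}=0$, such that
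$$x_h^Tw_\omega=f(h,\omega)+\rho(h,\omega),\qquad|\rho(h,\omega)|\le1.\tag{2}$$
After refactoring the matrix $(x_h^Tw_\omega)$ at its exact rank, both families span $\mathbb R^m$. Set
$$X=\{x_h\},\qquad W=\operatorname{conv}\{\pm w_\omega\}.$$

At time $t$, query the node $(\varepsilon_1,\dots,\varepsilon_{t-1})$ with $s_t=1$. Lemma 1 and (2) give $\mathbb EH(M)\ge\mathbb EM^Tw_\varepsilon\ge n(L/7-1)$. By (1), $\tau\gtrsim nL^2$.

### 5.2 Existence of a Better Estimator

A *test* consists of a finite probability space, a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$ with $\mathcal F_0$ trivial, a random $w\in W$, and $\mathcal F_i$-measurable inputs $x_i\in X$. Put $u_i=\mathbb E[w\mid\mathcal F_i]$ and $d_i=u_i-u_{i-1}$, and define
$$G=\mathbb E\sum_i(x_i^Td_i)^2,\qquad P=\mathbb E\sum_{j<i}(x_j^Td_i)^2.$$

**Lemma 8.** *For every problem and every $\gamma\in[1,\infty)$, we have $C_\gamma^*\le\sup_{\rm tests}\big(G-(\gamma-1)P\big)$.*

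The proof is in Appendix D. To apply the lemma, we compare each query with one earlier query.

Let $h_0$ be the root, and let $h_1,\dots,h_T$ be nodes. Let $g_i$ be the deepest node on the path to $h_i$ that also lies on the path to an earlier $h_j$. The *branch* $B_i$ is the path from $g_i$ to $h_i$. Different branches have no common edge. For a function $\xi$ on the nodes, put
$$\|\xi\|_{B_i}=\max_{p\in B_i}|\xi(p)-\xi(g_i)|,\qquad\|\xi\|_{B_0}=0.$$

**Lemma 9.** *On a finite filtered probability space, let $\sigma$ be a random sign, $\omega$ a random leaf, and $h_i$ an $\mathcal F_i$-measurable node for each $i$. Their joint law is arbitrary. With $\xi_i=\mathbb E[\sigma f(\cdot,\omega)\mid\mathcal F_i]$,*
$$\mathbb E\sum_{1\le j\le i\le T}\|\xi_i-\xi_{i-1}\|_{B_j}^2\lesssim n.$$

This is the key estimate, and it is proved in Appendix E. It has no factor of $L$, because the class has very small entropy when restricted to a single branch.

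*Proof of Theorem 7.* It remains to bound $C^*_\gamma$. Fix a test and write $x_i=x_{h_i}$. Enlarge the probability space so that $w$ is the conditional mean of a random vertex $\sigma w_\omega$. Put $\zeta_i=\mathbb E[\sigma\rho(\cdot,\omega)\mid\mathcal F_i]$. Then $x_h^Tu_i=\xi_i(h)+\zeta_i(h)$ for every node $h$. The function $\sigma\rho(\cdot,\omega)$ takes at most $2^{n+1}$ values, so Lemma 11(a) in Appendix E gives
$$\mathbb E\sum_i\|\zeta_i-\zeta_{i-1}\|_\infty^2\lesssim n.\tag{3}$$

Fix $S\subset\{1,\dots,T\}$, and replace $h_i$ by the root for $i\notin S$. Let $\pi(i)<i$ be the first index for which the path to $h_{\pi(i)}$ contains $g_i$. Either $\pi(i)=0$ and $g_i$ is the root, or $\pi(i)\in S$ and $g_i$ lies on $B_{\pi(i)}$. With $x_0=0$, it follows for $i\in S$ that
$$|(x_i-x_{\pi(i)})^Td_i|\le\|\xi_i-\xi_{i-1}\|_{B_i}+2\|\xi_i-\xi_{i-1}\|_{B_{\pi(i)}}+2\|\zeta_i-\zeta_{i-1}\|_\infty.$$
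Lemma 9 and (3) therefore give an absolute constant $K$ such that
$$\mathbb E\sum_{i\in S}(x_i^Td_i)^2\le2\,\mathbb E\sum_{j<i,\ \,i,j\in S}(x_j^Td_i)^2+Kn.$$

Now average over $S$, including each index independently with probability $q=\frac12\min(\gamma-1,1)$. This gives $qG\le2q^2P+Kn$. Hence $G-(\gamma-1)P\le Kn/q$, and Lemma 8 completes the proof. ∎

## 6 Concluding Remarks

At unit gain, choosing a potential is as good as choosing an arbitrary estimator. At any fixed larger gain, the restriction to SMD costs a factor of order $\log^2m$ in the worst case. The separation persists under vanishing noise, which is the regime that motivates much of the interest in SMD.

Several questions remain. Our bounds match in $m$ for fixed $\gamma$, but not jointly as $\gamma\to1$ or $\gamma\to\infty$. Theorem 5 uses arbitrarily small noise rather than exactly zero noise, and it does not cover data-dependent step sizes or added projection steps. Finally, the estimator in Theorem 7 comes from a minimax argument. It would be interesting to find one as simple as the rule of Section 3.

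# Supplementary Material

## A Proof of Proposition 4

Call a convex function $\phi:\mathbb R^m\to\mathbb R$ *admissible* if $\phi\ge H$ and $t\mapsto\phi(\theta+tx)-t^2/2$ is concave for all $\theta\in\mathbb R^m$ and $x\in X$.

**Lemma 10.** *If $\phi$ is admissible, then $\tau\le C_1^*\le C_1^{\rm SMD}\le2\phi(0)$.*

*Proof.* We use the identity $e_{p,i}^2-v_i^2=2e_ie_{p,i}-e_i^2$.

Given an estimator and a tree, present $x_i$ with the label $y_i=x_i^Tw_{i-1}+\varepsilon_is_i$. For every $w\in W$,
$$\sum_i(e_{p,i}^2-v_i^2)=2M^Tw-2\sum_i\varepsilon_is_ix_i^Tw_{i-1}-\sum_is_i^2.$$
Maximizing over $w$ and taking expectations proves the first inequality. The second is trivial.

For the third, admissibility implies that $\phi$ is differentiable along every $x\in X$. Since $\phi$ is convex and $X$ spans, $\phi$ is differentiable. For $\beta>0$, put
$$\phi_\beta=\phi+\tfrac\beta2\|\cdot\|_2^2,\qquad\eta^{-1}=1+\beta\sup_{x\in X}\|x\|_2^2.$$
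The conjugate $\psi=\phi_\beta^*$ is a potential on $\mathbb R^m$, with $(\nabla\psi)^{-1}=\nabla\phi_\beta$. Run SMD from $w_0=\nabla\phi_\beta(0)$, and write $\theta_i=\nabla\psi(w_i)$. By the concavity condition, step $i$ increases $\phi_\beta(\theta)-\theta^Tw$ by at most
$$-\eta e_ie_{p,i}+\tfrac\eta2e_i^2=\tfrac\eta2(v_i^2-e_{p,i}^2).$$
This quantity starts at $\phi(0)$ and is always nonnegative. Hence $C_1\le2\phi(0)/\eta$. Let $\beta\to0$. ∎

Now fix $s_0>0$ and define
$$\phi(\theta)=\sup\big(\mathbb EH(\theta+M)-V/2\big),$$
where the supremum is over trees with $|s_i|\le s_0$. This function is convex, and $H\le\phi\le H+\tau/2$. Joining two trees by one new step shows that
$$\tfrac12\phi(\theta+sx)+\tfrac12\phi(\theta-sx)\le\phi(\theta)+s^2/2\qquad(|s|\le s_0,\ x\in X).$$
A continuous, locally midpoint-concave function is concave, so $\phi$ is admissible. Since $2\phi(0)\le\tau$, all inequalities in Lemma 10 are equalities. This proves both claims. ∎

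## B Proof of Theorem 5

Replace $\psi$ by $\psi/\eta$, so that $\eta=1$. The conjugate $\phi=\psi^*$ is finite, strictly convex and continuously differentiable, with $\nabla\phi=(\nabla\psi)^{-1}$. Put $\theta_i=\nabla\psi(w_i)$, so that $\theta_i=\theta_{i-1}+e_ix_i$.

Suppose that $C=C_\infty$ is finite. Choose $\epsilon_0>0$ such that $\sum e_{p,i}^2$ is uniformly bounded whenever $\sum v_i^2\le\epsilon_0$.

**Step 1: the range of the potential.** Fix $w\in W$ and a basis contained in $X$. The *greedy rule* presents, without noise, the basis vector on which the current error is largest in absolute value. After any finite history with noise energy at most $\epsilon_0$, its errors are square summable. Hence it drives $w_i$ to $w$. In particular $W\subset\overline\Omega$, and so $\operatorname{int}W\subset\Omega$.

Without noise, the three-point identity for Bregman divergences gives
$$D_\psi(w,w_{i-1})-D_\psi(w,w_i)=e_i^2-D_\psi(w_{i-1},w_i)\le e_i^2.$$
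Summing along the greedy rule from time $0$, we obtain
$$D_\psi(w,w_0)\le C\qquad(w\in\operatorname{int}W).\tag{4}$$

**Step 2: stability.** Fix $w\in\operatorname{int}W$ and $x\in X\setminus\{0\}$. Put $\theta^*=\nabla\psi(w)$ and $g(s)=x^T\nabla\phi(\theta^*+sx)$. The function $g$ is continuous and strictly increasing. We claim that it cannot have a derivative in $(2,\infty]$ at $0$.

Otherwise there are $\kappa>2$ and $r>0$ such that $(g(s)-g(0))/s\ge\kappa$ for $0<|s|\le r$. At the state $\theta^*+sx$, presenting $x$ without noise replaces $s$ by $s-(g(s)-g(0))$. While $0<|s|\le r$, this multiplies $|s|$ by at least $\kappa-1>1$. So the state leaves $[-r,r]$, and the next error has magnitude at least $\kappa r$.

Nature can reach such a state with arbitrarily little noise. First it runs the greedy rule until $\theta_i$ is close to $\theta^*$. It then chooses a small $s\ne0$, expands $\theta^*+sx-\theta_i$ in the basis, and presents each basis vector with innovation equal to its coefficient. The required noise values $v=e-e_p$ are arbitrarily small, by continuity of $\nabla\phi$.

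Repeat this procedure, spending noise energy at most $2^{-k}\epsilon_0$ in the $k$-th repetition. The total squared error is unbounded, a contradiction. This proves the claim.

Now take any segment $\{\theta+tx\}$ contained in the open set $\nabla\psi(\operatorname{int}W)$. By the claim, the inverse of $t\mapsto x^T\nabla\phi(\theta+tx)$ has derivative at least $1/2$ wherever it is differentiable. A monotone function is differentiable almost everywhere, and its increment is at least the integral of its derivative. Therefore $t\mapsto x^T\nabla\phi(\theta+tx)$ is $2$-Lipschitz on the segment.

**Step 3: strong convexity.** Let $u'\in\operatorname{int}W$ and $\theta'=\nabla\psi(u')$. For small $s$, Step 2 gives
$$\phi(\theta'+sx)\le\phi(\theta')+sx^Tu'+s^2.$$
For $u$ near $u'$, use $\psi(u)\ge(\theta'+sx)^Tu-\phi(\theta'+sx)$ with $s=x^T(u-u')/2$. This yields
$$D_\psi(u,u')\ge\tfrac14\big(x^T(u-u')\big)^2.$$
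Thus $\psi(u)-\frac14(x^Tu)^2$ lies locally above each of its tangent planes. It is therefore convex on $\operatorname{int}W$.

Define
$$\phi_0(\theta)=\sup_{u\in\operatorname{int}W}\big(\theta^Tu-2D_\psi(u,w_0)+2C\big).$$
Then $\phi_0$ is finite and convex, $\phi_0(0)\le2C$, and $\phi_0\ge H$ by (4). Moreover, $\phi_0(\theta+tx)-t^2/2$ is the supremum over $u$ of
$$\theta^Tu+2C-\Big(2D_\psi(u,w_0)-\tfrac12(x^Tu)^2\Big)-\tfrac12(x^Tu-t)^2.$$
This expression is jointly concave in $(u,t)$, so its supremum is concave in $t$. Hence $\phi_0$ is admissible, and Lemma 10 gives $\tau\le4C$. The remaining assertion follows from Proposition 4. ∎

## C Proof of Theorem 6

We first recall a standard inequality. Let $(a_i^c)_i$ be predictable processes indexed by a countable set, and let $\mathsf p(c)>0$ be weights with sum at most $1$. For any random index $c$,
$$\mathbb E\sum_i\varepsilon_ia_i^c\le\Big(2\,\mathbb E\sum_i(a_i^c)^2\cdot\mathbb E\log\frac1{\mathsf p(c)}\Big)^{1/2}.\tag{5}$$
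Indeed, for every $\lambda>0$,
$$\mathbb E\sum_c\mathsf p(c)\exp\Big(\lambda\sum_i\varepsilon_ia_i^c-\frac{\lambda^2}2\sum_i(a_i^c)^2\Big)\le1.$$
Keep only the selected term, apply Jensen's inequality, and optimize $\lambda$. The processes may also depend on randomness independent of the signs.

Let $A$ be an estimator with $C=C_\gamma(A)<\infty$. Considering one noiseless round with the parameters $\pm w$ shows that $C\ge(x^Tw)^2$ for all $x\in X$ and $w\in W$. Put $k_*=\lceil\log_4m\rceil$. By Proposition 4, it suffices to consider trees with $s_i^2\le C4^{-k_*}$.

A volume argument gives a set $\mathcal N\subset W$ with $|\mathcal N|\le5^m$ and $W\subset\mathcal N+\frac12W$. Let $w=w(\varepsilon)$ maximize $M^Tw$ over $\mathcal N$, and put $\bar y_i=x_i^Tw$. Then
$$H(M)\le2\sum_i\varepsilon_is_i\bar y_i.$$

**Approximations at each scale.** Let $U_i$ be independent uniform variables on $[0,1]$, independent of the signs. For $0\le k\le k_*$, define
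$$\lambda_k=\frac{4^k}{V+C},\qquad S_k=\{i:U_i\le\lambda_ks_i^2\},\qquad\alpha_k^2=\frac C{\gamma4^k}.$$
Then $\lambda_ks_i^2\le1$ and $\mathbb E|S_k|\le4^k$.

Run a copy of $A$ that receives only the rounds in $S_k$. Let $p_i^k$ be its current prediction at $x_i$, which is defined for every $i$. For $i\in S_k$, give it the label $p_i^k+\alpha_kN_i^k$, where $N_i^k$ is an integer nearest to $(\bar y_i-p_i^k)/\alpha_k$. These labels have noise at most $\alpha_k/2$, so
$$\mathbb E\sum_{i\in S_k}(\bar y_i-p_i^k)^2\le C+\gamma\alpha_k^2\,\mathbb E|S_k|/4\le2C.\tag{6}$$
Given the signs, $p_i^k$ is independent of $U_i$. Thus (6) implies
$$\mathbb E\sum_is_i^2(\bar y_i-p_i^k)^2\le2C(V+C)4^{-k}.\tag{7}$$

**Description length.** Given $U$, the finite sequence $c_k=(N_i^k)_{i\in S_k}$ determines $p^k$ as a predictable process: read one integer at each sampled round. Any finite integer sequence defines such a process, if we read $0$ once the sequence is exhausted.

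Let $\mathsf p_0$ be the probability law on $\mathbb Z$ proportional to $e^{-|N|/\sqrt\gamma}$. Its normalizing constant is at most $3\sqrt\gamma$. Give a finite sequence $c$ the weight $\mathsf p(c)=\frac12\prod_j\frac12\mathsf p_0(c(j))$. These weights sum to $1$. We have
$$\frac{|N_i^k|}{\sqrt\gamma}\le\frac{2|\bar y_i-p_i^k|}{\alpha_k\sqrt\gamma}\le1+\frac{4^k(\bar y_i-p_i^k)^2}C.$$
Together with (6), this gives
$$\mathbb E\log\frac1{\mathsf p(c_k)}\lesssim4^k\log(2\gamma).\tag{8}$$

**Chaining.** Write
$$\bar y=p^0+\sum_{k=1}^{k_*}(p^k-p^{k-1})+(\bar y-p^{k_*}).$$
Multiply each term by $s_i$ and apply (5). The indices are $c_0$, the pairs $(c_k,c_{k-1})$, and $(w,c_{k_*})$, with product weights and the uniform law on $\mathcal N$. By (7), (8), $\bar y_i^2\le C$ and $\log|\mathcal N|\lesssim4^{k_*}$, every term contributes $\lesssim\sqrt{C(V+C)\log(2\gamma)}$. Hence
$$\mathbb EH(M)\le\Xi\sqrt{C(V+C)},\qquad\text{where }\ \Xi\lesssim\log(2m)\sqrt{\log(2\gamma)}.$$
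It follows that $2\mathbb EH(M)-V\le(\Xi^2+1)C$, as required. ∎

## D Proof of Lemma 8

The argument follows the relaxation method of Rakhlin et al. (2012). For a test, let
$$J=\mathbb E\sum_i\Big[\big(x_i^T(w-u_{i-1})\big)^2-\gamma\big(x_i^T(w-u_i)\big)^2\Big].$$
Orthogonality of martingale differences gives
$$J=G-(\gamma-1)\,\mathbb E\sum_j\big(x_j^T(w-u_j)\big)^2\le G-(\gamma-1)P.$$
We may assume that $\sup J<\infty$. For a continuous function $Q$ on $W$, define
$$\mathcal U(Q)=\sup_{\rm tests}\big(\mathbb EQ(w)+J\big).$$
Tests with $T=0$ show that $\mathcal U(Q)\ge\max_WQ$. Put
$$Q_{\hat w,x,y}(w)=\big(x^T(w-\hat w)\big)^2-\gamma(y-x^Tw)^2.$$

We claim that for every $Q$ there is $\hat w\in W$ such that
$$\mathcal U(Q+Q_{\hat w,x,y})\le\mathcal U(Q)\qquad\text{for all }x\in X,\ y\in\mathbb R.\tag{9}$$
Condition (9) is a family of continuous convex inequalities in $\hat w$, one for each triple consisting of $x$, $y$ and a test. On a compact convex set, such a family has a common solution if every finite convex combination of its inequalities has a solution (Fan et al., 1957).

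Given a finite convex combination, form a new test as follows. Its first step draws and reveals one of the triples according to the weights, and takes that triple's $x$ as $x_1$. It then follows that triple's test, padded with zero inputs. Choose $\hat w=u_0$ for the new test. Since $y$ is $\mathcal F_1$-measurable,
$$\mathbb E(y-x_1^Tw)^2\ge\mathbb E\big(x_1^T(w-u_1)\big)^2.$$
So the combined left-hand side is at most $\mathbb EQ(w)+J$ for the new test, which is at most $\mathcal U(Q)$. This proves (9).

Start from $Q_0=0$. Choose $w_{i-1}$ by (9) for $Q_{i-1}$, and set $Q_i=Q_{i-1}+Q_{w_{i-1},x_i,y_i}$. For every $w\in W$,
$$\sum_{i\le T}(e_{p,i}^2-\gamma v_i^2)=Q_T(w)\le\mathcal U(Q_T)\le\mathcal U(0)=\sup J.\qquad∎$$

## E Proof of Lemma 9

We need two martingale estimates. All probability spaces are finite.

**Lemma 11.** *Let $F$ be a random vector in a normed space, with $\|F\|\le a$. Put $F_i=\mathbb E[F\mid\mathcal F_i]$ and $\mathcal E(F)=\mathbb E\sum_i\|F_i-F_{i-1}\|^2$.*

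*(a) If $F$ takes at most $N$ values, then $\mathcal E(F)\le2a^2\log N$.*

*(b) If, for every integer $\nu\ge0$, the range of $F$ is covered by $18^{\nu+1}$ balls of radius $a2^{-\nu/2}$, then $\mathcal E(F)\lesssim a^2$.*

*Proof.* (a) Let $\mathsf q_i$ be the conditional law of $F$ given $\mathcal F_i$. By Pinsker's inequality,
$$\|F_i-F_{i-1}\|^2\le a^2\|\mathsf q_i-\mathsf q_{i-1}\|_1^2\le2a^2\,{\rm KL}(\mathsf q_i\|\mathsf q_{i-1}).$$
The expected divergences telescope to a difference of entropies, which is at most $\log N$.

(b) Let $F^{(\nu)}$ be the center of a ball of the $\nu$-th cover that contains $F$, and let $F^{(-1)}=0$. The difference $F^{(\nu)}-F^{(\nu-1)}$ has norm at most $3a2^{-\nu/2}$ and takes at most $18^{2\nu+1}$ values. Apply (a) to each difference, and sum using the triangle inequality for $\mathcal E^{1/2}$. ∎

The second estimate is proved by a classical argument of Garsia (1973).

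**Lemma 12.** *For finitely many nonnegative martingales $(Y_{r,i})_{0\le i\le T}$,*
$$\mathbb E\sum_i\Big(\sum_r|Y_{r,i}-Y_{r,i-1}|\Big)^2\le4\,\mathbb E\Big(\sum_r\max_iY_{r,i}\Big)^2.$$

*Proof.* Consider one martingale $Y$, with running maximum $Y^*$ and increments $\Delta_i$. We may assume $Y_0>0$, after conditioning on $\mathcal F_0$ and discarding martingales that vanish. Pathwise,
$$\frac{\Delta_i^2}{Y_i^*}\le\frac{Y_i^2}{Y_i^*}-\frac{Y_{i-1}^2}{Y_{i-1}^*}+2(Y_i^*-Y_{i-1}^*)-2\frac{Y_{i-1}}{Y_{i-1}^*}\Delta_i.$$
This is an equality if the maximum does not change. Otherwise, the right side exceeds the left by
$$Y_{i-1}^2\Big(\frac1{Y_{i-1}^*}-\frac1{Y_i}\Big)+2(Y_i-Y_{i-1}^*)\Big(1-\frac{Y_{i-1}}{Y_{i-1}^*}\Big)\ge0.$$
Sum over the times after $i$, and use $\Delta_i^2/Y_i^*\le Y_i^*$ at time $i$ itself. This gives
$$\mathbb E\Big[\sum_{j\ge i}\Delta_j^2/Y_j^*\ \Big|\ \mathcal F_i\Big]\le4\,\mathbb E[Y_T^*\mid\mathcal F_i].$$

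For $i\ge1$, put $A_i=\sum_rY_{r,i}^*$ and $\beta_i=\sum_r\Delta_{r,i}^2/Y_{r,i}^*$, and set $A_0=0$. By Cauchy–Schwarz, the quantity to be bounded is at most
$$\mathbb E\sum_iA_i\beta_i=\mathbb E\sum_i(A_i-A_{i-1})\sum_{j\ge i}\beta_j\le4\,\mathbb EA_T^2.\qquad∎$$

We now prove Lemma 9. For an edge $\mathsf e$, let
$$\mu_i(\mathsf e)=\mathbb P(\mathsf e\in\omega\mid\mathcal F_i),\qquad\mu^*(\mathsf e)=\max_i\mu_i(\mathsf e).$$
For a downward path $B$ with successive edges $\mathsf e_1,\mathsf e_2,\dots$, let $\ell_B$ be the number of its edges on $\omega$. These edges form an initial segment of $B$. Define
$$Z_B=\sum_{r\ge0:\ 2^r\le|B|}2^{r/2}\mu^*(\mathsf e_{2^r}).$$

**Step 1: two budgets.** We claim that
$$\sum_j\ell_{B_j}\le n,\qquad\mathbb E\sum_jZ_{B_j}^2\lesssim n.\tag{10}$$
The first inequality holds because the branches are edge-disjoint.

For the second, let $\Sigma=\sum_{\mathsf e\in B}\mu^*(\mathsf e)^{3/2}$. Since $\mu^*$ is nonincreasing along $B$, we have $\mu^*(\mathsf e_{2^r})\le\min\{1,(\Sigma2^{-r})^{2/3}\}$. Summing two geometric series gives $Z_B^2\lesssim\Sigma$. Doob's inequality gives
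$$\mathbb E\,\mu^*(\mathsf e)^{3/2}\le3^{3/2}\,\mathbb P(\mathsf e\in\omega).$$
These probabilities sum to $n$ over all edges. Edge-disjointness now proves (10).

**Step 2: entropy on one branch.** Fix a downward path $B$ that starts at depth $a$, and write $\ell=\ell_B$. The restriction of $\sigma f(\cdot,\omega)$ to $B$, minus its value at the first node, is
$$F(t)=\sigma\big(z_{a+\min(t,\ell)}(\omega)-z_a(\omega)\big),\qquad0\le t\le|B|.$$
By Lemma 1, $\|F\|_\infty\lesssim\sqrt\ell$.

We claim that, on the event $2^r\le\ell<2^{r+1}$, the possible functions $F$ are covered by $18^{\nu+1}$ balls of radius $\lesssim2^{(r-\nu)/2}$, for each $\nu\ge0$.

Round $\ell$ down to a multiple $\ell'$ of $2^{\max(r-\nu,0)}$. There are at most $2^\nu$ choices for $\ell'$, and by Lemma 1 the error is $\lesssim2^{(r-\nu)/2}$. Next discard the levels $k$ with $|k-r|>\nu$. The additional error is at most
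$$\sum_{k<r-\nu}2^{k/2}+2^{r+1}\sum_{k>r+\nu}2^{-k/2}\lesssim2^{(r-\nu)/2}.$$

The first $a+\ell'$ signs of $\omega$ are determined by $B$. Hence so is $b_I(\omega)$ for every block that ends by time $a+\ell'$. Blocks that start at or after that time do not contribute. This leaves at most one undetermined coefficient at each of the at most $2\nu+1$ retained levels. Including $\sigma$, there are at most $2\cdot2^\nu\cdot3^{2\nu+1}\le18^{\nu+1}$ approximants. This proves the claim.

**Step 3: the terms $i=j$.** For every fixed $B$,
$$\|F\|_\infty\lesssim\sum_r2^{r/2}\,\mathbf 1\{\mathsf e_{2^r}\in\omega\}.$$
Taking conditional expectations gives $\|\xi_i\|_B\lesssim Z_B$, simultaneously for all $i$ and $B$. In particular, $\|\xi_j-\xi_{j-1}\|_{B_j}\lesssim Z_{B_j}$. By (10), these terms contribute $\lesssim n$.

**Step 4: the terms $i>j$.** Condition on $\mathcal F_j$, so that $B=B_j$ is fixed. Let $E_r$ be the event $2^r\le\ell<2^{r+1}$. For $i\ge j$, put
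$$p_{r,i}=\mathbb P(E_r\mid\mathcal F_i),\qquad F_{r,i}=\mathbb E[F\mid\mathcal F_i,E_r],$$
with $F_{r,i}=0$ when $p_{r,i}=0$. Since $F=0$ when $\ell=0$, the $i$-th increment of the conditional mean of $F$ is
$$\sum_rp_{r,i}(F_{r,i}-F_{r,i-1})+\sum_r(p_{r,i}-p_{r,i-1})F_{r,i-1}.\tag{11}$$

By Jensen's inequality, the squared norm of the first sum is at most $\sum_rp_{r,i}\|F_{r,i}-F_{r,i-1}\|_\infty^2$. Under the law conditioned on $E_r$, the process $F_{r,i}$ is the martingale of conditional means of $F$. Step 2 and Lemma 11(b) therefore bound the expected total over $i>j$ by a constant times
$$\sum_rp_{r,j}2^r\le\mathbb E[\ell_B\mid\mathcal F_j].$$

The second sum in (11) has norm $\lesssim\sum_r2^{r/2}|p_{r,i}-p_{r,i-1}|$. Apply Lemma 12 to the martingales $2^{r/2}p_{r,i}$. Since $p_{r,i}\le\mu_i(\mathsf e_{2^r})$, the expected total of the squared norms is $\lesssim\mathbb E[Z_B^2\mid\mathcal F_j]$.

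We have shown that
$$\mathbb E\sum_{i>j}\|\xi_i-\xi_{i-1}\|_{B_j}^2\lesssim\mathbb E\big[\ell_{B_j}+Z_{B_j}^2\big].$$
Summing over $j$ and using (10) completes the proof. ∎
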